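# A Sharp Speed Limit for Compositions of Denoising Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract**

The acceleration that depth can give to a denoising autoencoder is quantified. A composition of Gaussian denoising autoencoders, each trained on the output of the last, is shown to satisfy a weighted energy inequality like that of the heat equation. As a result, layers with equal noise variances summing to $t$ move a set of $N$ points by at most $5\sqrt{t\log N}$ in Hausdorff distance, at any depth and in any dimension. For the convex hull, the best constants are found. As $N\to\infty$, the squared distance by which it can recede is $2t\log N$ for one layer and approaches $8t\log N$ over all depths and noise schedules. The corresponding value for the backward heat equation is $4t\log N$. Thus depth at best doubles the largest attainable distance, and finite compositions can outrun the continuous denoising autoencoder.

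## 1 Introduction

A denoising autoencoder (DAE) is trained to recover data from a corrupted copy [Vincent et al., 2008]. Sonoda and Murata [2016] regarded the trained map as a transportation of the data, with the noise variance as time. They compared three ways to spend a total variance $t$: one ordinary DAE, a composition of $L$ DAEs, and the continuous DAE, which solves the backward heat equation. For Gaussian data, the composition contracts faster than the ordinary DAE, and the continuous DAE is the fastest. This acceleration is one of their explanations of why depth is useful.

We ask *how large the acceleration can be* and *whether the continuous DAE is really the fastest*. We measure contraction by the *reach* $R$, the distance by which the convex hull of the data recedes. On $N$ data points, a layer of variance $\tau$ can move a point by about $\sqrt{2\tau\log N}$. Adding up the layers gives $R^2\le 2Lt\log N$, which leaves room for a gain that grows without bound in the depth. The backward heat equation does not settle the matter, since it is ill-posed and has no solution for finite data.

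Our answer rests on two findings. First, one estimate for the heat equation survives in a composition, without any smoothness or separation of the data. It controls an exponentially weighted energy, and its constant is twice that of the heat equation. For equal variances it removes the factor $L$ altogether and gives $R^2\le 8t\log N$. A localized version bounds the motion of the data set itself.

Second, the factor of two is real. If the data lie on a geometric progression, a DAE rounds each displacement to a site of the progression, and rounding up can double it. The table summarizes the outcome.

| Transportation | Best $c$ in $R^2\le c\,t\log N$ |
|---|---|
| Ordinary DAE | $2$ |
| Continuous DAE, for a tail of mass $1/N$ | $4$ |
| Compositions, over all fixed schedules, as $N\to\infty$ | $8$ |
| Compositions with equal variances | between $4.5$ and $8$ |
| Compositions with equal variances and $L\gg\log N$ | at most $4+o(1)$ |

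These values compare extremal data. We also prove a comparison on each individual distribution in $\mathbb R^m$: if $L$ equal layers shrink its radius twentyfold, then one layer with $O(m\log 2L)$ times their total variance halves it.

### 1.1 Related Work

Alain and Bengio [2014] identified the optimal DAE. Sonoda and Murata [2016] proved the acceleration for Gaussians and well-separated Gaussian mixtures, and Sonoda and Murata [2017] allowed the variance to depend on the layer.

A composition of DAEs is the same iteration as Gaussian blurring mean shift [Fukunaga and Hostetler, 1975, Cheng, 1995]. Cheng [1995] showed that the convex hulls are nested and shrink to a point, and Carreira-Perpiñán [2006] obtained cubic convergence for Gaussian data. Yamasaki and Tanaka [2024] proved that the pairwise interaction energy increases, and derived convergence rates. These results guarantee contraction, whereas we limit it. Their monotonicity theorem, for the Gaussian kernel, is the unweighted case of our inequality and the closest earlier result.

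The backward heat equation also appears as a limit of self-attention [Sander et al., 2022, Bruno et al., 2025]. Bruno et al. [2025] showed that its smooth solutions satisfy the attention dynamics up to a small residual. Agazzi et al. [2026] proved convergence for a related dynamics in the forward, smoothing direction. We know of no earlier diffusive bound for the contracting dynamics that holds for all data and depends only logarithmically on $N$.

Our proofs borrow two ideas. One is the Jensen inequality by which a mean-shift step increases a kernel density estimate [Comaniciu and Meer, 2002, Carreira-Perpiñán, 2007]. The other is the use of exponential weights to obtain Gaussian bounds [Davies, 1987]. Our conclusion resembles the bound of Varopoulos [1985] and Carne [1985] for a reversible Markov chain. That bound does not apply here, because each layer is reversible for a different measure. Time-dependent chains of this kind can in general move ballistically [Huang and Kumagai, 2016].

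## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^m$, $f_\sharp p$ for a pushforward measure, and $d_H$ for the Hausdorff distance. We put

$$
e_\theta(x):=e^{\theta\cdot x},\qquad K_\tau(x):=e^{-|x|^2/2\tau},\qquad W_t(x):=(4\pi t)^{-m/2}e^{-|x|^2/4t}.
$$

A probability measure $p$ is *light-tailed* if $\int e_\theta\,dp<\infty$ for every $\theta\in\mathbb R^m$.

### 2.1 Denoising Autoencoder

For a data distribution $p$ and noise $\mathcal N(0,\tau I)$, the posterior given the input $x$ is

$$
P(x,dy):=\frac{K_\tau(x-y)\,p(dy)}{Z(x)},\qquad Z(x):=\int K_\tau(x-y)\,p(dy).
$$

We write $P\psi(x):=\int\psi(y)P(x,dy)$. As in Sonoda and Murata [2016], training is assumed to be exact. The DAE is then the posterior mean

$$
\Phi(x):=\int y\,P(x,dy)=x+\tau\nabla\log[W_{\tau/2}*p](x). \tag{1}
$$

Its displacement is $v(x):=\Phi(x)-x$. Its Jacobian matrix is the covariance of $P(x,\cdot)$ divided by $\tau$.

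If $p$ is light-tailed, so is $\Phi_\sharp p$. Indeed, partition $\mathbb R^m$ into cubes $A$ of diameter $\sqrt\tau$. Since $Z\ge e^{-1/2}p(A)$ on $A$, we have

$$
\int\frac{K_\tau(x-y)}{Z(x)}\,p(dx)\le e^{1/2}\sum_A\sup_{x\in A}K_\tau(x-y)\le C_m .
$$

Jensen's inequality then gives $\int e_\theta\circ\Phi\,dp\le\int Pe_\theta\,dp\le C_m\int e_\theta\,dp$.

### 2.2 Composition of Denoising Autoencoders

A *schedule* is a sequence of variances $\tau_0,\dots,\tau_{L-1}>0$. Given $p_0$, let $\Phi_\ell$ be the DAE for $p_\ell$ with variance $\tau_\ell$, and let $p_{\ell+1}:=\Phi_{\ell\sharp}p_\ell$. We put

$$
t:=\sum_\ell\tau_\ell,\qquad \bar\tau:=\max_\ell\tau_\ell,\qquad V:=\sum_{\ell=1}^{L-1}\max\Big\{0,\ \log\frac{\tau_{\ell-1}}{\tau_\ell}\Big\}.
$$

Thus $V=0$ for equal or nondecreasing variances, and $V=\log(\tau_0/\tau_{L-1})$ for decreasing ones.

By *$N$-point data* we mean the empirical measure $p_0$ of $N\ge2$ points, with repetitions allowed. Let $X_\ell$ be the support of $p_\ell$. The convex hulls of the $X_\ell$ are nested by (1), and the reach is

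$$
R:=d_H(\operatorname{conv}X_0,\operatorname{conv}X_L)=\max_{x\in X_0}\operatorname{dist}(x,\operatorname{conv}X_L).
$$

At a data point $x$ of any layer, $Z(x)\ge1/N$. Since $\int K_\tau(x-y)^{-1}P(x,dy)=1/Z(x)$, Jensen's inequality gives

$$
|v(x)|^2+\int|y-\Phi(x)|^2P(x,dy)=\int|y-x|^2P(x,dy)\le2\tau\log N. \tag{2}
$$

In particular, $R^2\le2t\log N$ when $L=1$.

### 2.3 Continuous Denoising Autoencoder

When the continuous DAE $\varphi_t$ exists, it satisfies $p_0=W_t*\varphi_{t\sharp}p_0$. Hence

$$
\int e_\theta\,dp_0=e^{t|\theta|^2}\int e_\theta\,d\varphi_{t\sharp}p_0. \tag{3}
$$

By Markov's inequality, a half-space at distance $r$ from the support of the output has input mass at most $e^{-r^2/4t}$. If that mass is $1/N$, then $r^2\le4t\log N$. The constant $4$ is asymptotically attained by $\mathcal N(0,2tI)$, which collapses to a point at time $t$. We use these facts only for comparison. No proof below assumes that compositions converge to $\varphi_t$.

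### 2.4 Interaction Energy

For nonnegative measures $\mu$ and $\nu$, let

$$
\langle\mu,\nu\rangle_\tau:=\iint K_\tau(x-y)\,\mu(dx)\nu(dy)=(2\pi\tau)^{m/2}\int(W_{\tau/4}*\mu)(W_{\tau/4}*\nu)\,dx,
$$

and $\|\mu\|_\tau:=\langle\mu,\mu\rangle_\tau^{1/2}$. The second expression shows that the Cauchy–Schwarz inequality holds. For a Borel set $A$ of diameter at most $\delta$,

$$
e^{-\delta^2/4\tau}\mu(A)\le\|\mu\|_\tau\le\mu(\mathbb R^m). \tag{4}
$$

A change of variance costs

$$
\|\mu\|_\tau\le\max\{1,\tau/\tau'\}^{m/4}\,\|\mu\|_{\tau'}. \tag{5}
$$

For $\tau\le\tau'$ this follows from $K_\tau\le K_{\tau'}$. For $\tau>\tau'$ it follows because convolution with a heat kernel is a contraction of $L^2$.

## 3 A Composition of Denoising Autoencoders Obeys a Heat Estimate

### 3.1 Weighted Energy Inequality

The following is the counterpart of (3) at finite depth.

**Theorem 3.1.** *Let $p_0$ be light-tailed. For every schedule and every $\theta\in\mathbb R^m$,*

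$$
\|e_\theta p_0\|_{\tau_0}\le\exp\Big[\big(1+\min\{1,\bar\tau|\theta|^2\}\big)\,t|\theta|^2+\frac{mV}4\Big]\,\|e_\theta p_L\|_{\tau_{L-1}}. \tag{6}
$$

The coefficient of $t|\theta|^2$ never exceeds $2$. As the variances of the layers tend to zero, it tends to the value $1$ of the heat equation. For equal variances, the dimension does not appear.

**Proof.** Lemma 3.3 below gives

$$
\|e_\theta p_\ell\|_{\tau_\ell}\le\exp\big[(1+\min\{1,\bar\tau|\theta|^2\})\,\tau_\ell|\theta|^2\big]\,\|e_\theta p_{\ell+1}\|_{\tau_\ell}.
$$

Chain these inequalities, passing from $\tau_\ell$ to $\tau_{\ell+1}$ by (5). ∎

### 3.2 Carrying a Weight through a Layer

In this subsection, $\Phi$ is the DAE for $p$ with variance $\tau$. The next lemma tells how a weight should change so that the weighted energy does not decrease.

**Lemma 3.2.** *Let $\psi$ and $\tilde\psi$ be measurable functions of at most quadratic growth such that $\|e^\psi p\|_\tau<\infty$ and*

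$$
\tilde\psi(\Phi(x))\ge2\psi(x)-P\psi(x)-\frac{|v(x)|^2}{2\tau}\qquad\text{for $p$-almost every }x. \tag{7}
$$

*Then $\|e^\psi p\|_\tau\le\|e^{\tilde\psi}\,\Phi_\sharp p\|_\tau$.*

**Proof.** Write $q:=e^\psi p$ and $\tilde q:=e^{\tilde\psi}\Phi_\sharp p$. We have

$$
K_\tau(\Phi(x)-y)=K_\tau(x-y)\exp\Big[\frac{v(x)\cdot(y-x)}\tau-\frac{|v(x)|^2}{2\tau}\Big].
$$

The mean of $y-x$ under $P(x,dy)$ is $v(x)$, so Jensen's inequality yields

$$
\int K_\tau(\Phi(x)-y)\,q(dy)\ge Z(x)\exp\Big[P\psi(x)+\frac{|v(x)|^2}{2\tau}\Big]. \tag{8}
$$

Multiply by $e^{\tilde\psi(\Phi(x))}$ and integrate with respect to $p$. By (7) and the symmetry of $K_\tau$,

$$
\langle\tilde q,q\rangle_\tau\ge\int e^{2\psi}Z\,dp=\iint\frac{e^{2\psi(x)}+e^{2\psi(y)}}2\,K_\tau(x-y)\,p(dx)p(dy)\ge\|q\|_\tau^2 .
$$

The left side is at most $\|\tilde q\|_\tau\|q\|_\tau$, and $0<\|q\|_\tau<\infty$. ∎

The proof pairs the output of the layer with its input. It never differentiates $\Phi$, which is why no regularity of the data is needed.

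**Lemma 3.3.** *Let $p$ be light-tailed and $u:=\tau|\theta|^2$. Then*

$$
\|e_\theta p\|_\tau\le e^{\min\{2u,\ u+u^2\}}\,\|e_\theta\,\Phi_\sharp p\|_\tau .
$$

For the exponent $2u$, take $\psi(x)=\theta\cdot x$. The right side of (7) is then

$$
\theta\cdot\Phi-2\theta\cdot v-\frac{|v|^2}{2\tau}=\theta\cdot\Phi+2u-\frac{|v+2\tau\theta|^2}{2\tau}, \tag{9}
$$

so Lemma 3.2 applies with $\tilde\psi=\psi+2u$. The exponent $u+u^2$ is proved in Appendix A.

Formula (9) also identifies the extremal motion. A density proportional to $e^{-\theta\cdot x}$ is displaced by $-\tau\theta$, whereas the worst case in (9) is the doubled displacement $-2\tau\theta$. Section 5.1 shows that it occurs.

## 4 The Data Set Moves Diffusively

For $N$-point data, we put

$$
H:=\log N+\frac{mV}4 ,
$$

so that $H=\log N$ for equal variances.

### 4.1 Convex Hull

**Theorem 4.1.** *Let $p_0$ be light-tailed, and let $\mathcal C$ be the closed convex hull of the support of $p_L$. Every compact convex set $A$ of diameter $\delta$ satisfies*

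$$
p_0(A)\le\exp\Big[\frac{\delta^2}{4\tau_0}+\frac{mV}4-\frac{\operatorname{dist}(A,\mathcal C)^2}{8t}\Big]. \tag{10}
$$

*For $N$-point data,*

$$
R\le\min\Big\{2\sqrt2,\ 2+\frac{\bar\tau H}t\Big\}\sqrt{tH}. \tag{11}
$$

**Proof.** We may assume $r:=\operatorname{dist}(A,\mathcal C)>0$. Choose a unit vector $n$ with $\inf_{x\in A}n\cdot x-\sup_{y\in\mathcal C}n\cdot y=r$. Apply (6) with $\theta=\lambda n$, $\lambda>0$, and bound both sides by (4). This gives

$$
\lambda r\le\log\frac1{p_0(A)}+\frac{\delta^2}{4\tau_0}+\frac{mV}4+\big(1+\min\{1,\bar\tau\lambda^2\}\big)t\lambda^2 .
$$

The choice $\lambda=r/4t$ proves (10). For $N$-point data, let $A$ consist of a data point attaining $R$, so that $\delta=0$ and $p_0(A)\ge1/N$. Then (10) gives $R^2\le8tH$, and $\lambda=\sqrt{H/t}$ gives the other bound in (11). ∎

For example, with a fixed variance $\tau$, reducing the diameter of $N$ points by an amount $D$ takes at least $D^2/(32\,\tau\log N)$ layers.

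### 4.2 Support

The convex hull does not see holes or gaps between clusters. A quadratic weight in Lemma 3.2 shows that they obey a limit of the same order.

**Theorem 4.2.** *For $N$-point data and every schedule, $d_H(X_0,X_L)\le5\sqrt{tH}$.*

The proof is in Appendix B. In particular, if equal layers transport all the data onto a set $M$, such as a manifold or a collection of cluster centers, then every input point was already within $5\sqrt{t\log N}$ of $M$. The theorem compares sets: the output point that lies near a given input point need not be its own image.

### 4.3 Tails

For unbounded data there is a version in which $N$, $m$, $L$ and $V$ all disappear. Define the *tail variance*

$$
S(p):=\limsup_{|\theta|\to\infty}\frac2{|\theta|^2}\log\int e_\theta\,dp\ \in[0,\infty].
$$

For a Gaussian, this is the largest eigenvalue of the covariance matrix. By (3), the continuous DAE lowers $S$ by exactly $2t$.

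**Proposition 4.3.** *For every light-tailed $p_0$ and every schedule, $S(p_0)\le S(p_L)+4t$. The constant $4$ cannot be lowered.*

The proof is in Appendix C.

## 5 Comparison of Ordinary, Composed and Continuous Denoising Autoencoders

### 5.1 Finite Compositions Outrun the Continuous Denoising Autoencoder

Fix any dimension $m\ge1$. Define the *efficiency* of a schedule by

$$
c(\tau_0,\dots,\tau_{L-1}):=\limsup_{N\to\infty}\ \sup\frac{R^2}{t\log N},
$$

where the supremum is over $N$-point data in $\mathbb R^m$. Rescaling the data shows that $c$ is unchanged when all the variances are multiplied by the same number.

**Theorem 5.1.**

*(i) A single layer has efficiency $2$.*

*(ii) The supremum of the efficiency over all schedules is $8$. It is approached by geometrically decreasing schedules.*

*(iii) Some schedule with equal variances has efficiency greater than $4.5$.*

By (ii), the constant $8$ in (10) is optimal. So is the exponent $2u$ in Lemma 3.3, from which that constant was derived.

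By (iii), the value $4$ of the continuous DAE is exceeded even with equal variances. On the other hand, (11) gives $R^2<4.5\,t\log N$ for equal variances as soon as $L\ge9\log N$. Hence, for arbitrarily large $N$, the largest reach at a given total variance is not monotone in the depth.

The examples come from one family of data. Fix $0<\rho<1$, and let $[y]_\rho$ be the integer power of $\rho$ nearest to $y>0$. Define

$$
\sigma_0:=1,\qquad\sigma_{\ell+1}:=\Big[\frac{\sigma_\ell^2}{\sigma_\ell^2+\tau_\ell}\Big]_\rho\,\sigma_\ell. \tag{12}
$$

Without the rounding, this is the known recursion for the standard deviation of Gaussian data [Carreira-Perpiñán, 2006, Sonoda and Murata, 2016].

**Lemma 5.2.** *If no tie occurs in (12) for $0\le\ell<L$, then $c(\tau_0,\dots,\tau_{L-1})\ge2(1-\sigma_L)^2/t$.*

The data are Gaussian weights placed on a geometric progression. For (ii), each variance is chosen so that the Gaussian displacement would end just past the midpoint between two sites. The point is then carried all the way to the next site, which is twice as far. Lemma 5.2 and Theorem 5.1 are proved in Appendix D.

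### 5.2 One Layer Imitates a Composition

Theorem 5.1 compares the best data for each schedule. The next result compares a deep and a shallow DAE on the same data. The *radius* of a distribution is that of the smallest ball containing its support.

**Theorem 5.3.** *Let $p_0$ be compactly supported, and consider $L$ layers with equal variances summing to $t$. Let $\Psi_s$ be the ordinary DAE for $p_0$ with variance $s$.*

*(i) If $p_L$ is supported in the ball with center $z$ and radius $r$, then for all $s>0$ and $x\in\mathbb R^m$,*

$$
|\Psi_s(x)-z|\le\frac{24t}s\,|x-z|+5r+\sqrt{6mt\log(36L)}. \tag{13}
$$

*(ii) If the radius of $p_L$ is at most $1/20$ of that of $p_0$, then $\Psi_s$ with $s=768\,mt\log(36L)$ at least halves the radius of $p_0$.*

The proof is in Appendix E. Thus, in a fixed dimension, the saving in total variance for contracting a distribution by a fixed factor grows at most logarithmically with the depth.

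## 6 Discussions

We found that a weighted energy estimate for the heat equation holds for compositions of DAEs at every depth (Theorem 3.1). It limits the motion of the convex hull, the support and the tails (Theorems 4.1 and 4.2, Proposition 4.3).

*How large can the acceleration be?* For large data sets, the best reach of a composition is twice that of one layer, which amounts to a factor of four in total variance (Theorem 5.1). On an individual distribution, equal layers save at most a factor $O(m\log2L)$, in the sense of Theorem 5.3. This is consistent with the exponential decay found by Sonoda and Murata [2016]. Depth is very effective at removing the last remaining spread of a cluster, but that stage covers little distance.

*Is the continuous DAE the fastest?* It is not. A finite composition can cover the same distance with asymptotically half the total variance. The advantage disappears when $\bar\tau H\ll t$, where (11) returns the constant of the heat equation.

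We have not determined the best constant for equal variances, which lies between $4.5$ and $8$. Nor have we determined whether the term $mV$ in $H$ or the logarithm in (13) is necessary. The former makes our bounds weak for rapidly oscillating schedules. Finally, we make no claim about the paths of individual points or about the Wasserstein distance.

## A Proof of Lemma 3.3

The exponent $2u$ was obtained from (9). It remains to obtain $u+u^2$ for $u\le1$. Write $q:=e_\theta p$ and $\tilde q:=e_\theta\Phi_\sharp p$. By (8) with $\psi(x)=\theta\cdot x$, and since $|v+\tau\theta|^2\ge0$,

$$
\langle\tilde q,q\rangle_\tau\ge\int e^{2\theta\cdot v+|v|^2/2\tau}\,e_{2\theta}Z\,dp\ge e^{-u/2}\int e^{\theta\cdot v}\,e_{2\theta}Z\,dp. \tag{14}
$$

Let $\mathbb E$ denote expectation under the probability measure $K_\tau(x-y)q(dx)q(dy)/\|q\|_\tau^2$, and let $\xi:=\theta\cdot(x-y)$. The law of $\xi$ is symmetric. For real $\lambda$,

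$$
e^{\lambda\xi}K_\tau(x-y)=e^{\lambda^2u/2}K_\tau(x-y-\lambda\tau\theta).
$$

Translations preserve $\|\cdot\|_\tau$, so the Cauchy–Schwarz inequality gives

$$
\mathbb Ee^{\lambda\xi}\le e^{\lambda^2u/2}. \tag{15}
$$

Put $\alpha:=\mathbb Ee^\xi\ge1$ and $\beta:=\mathbb E[\xi e^\xi-e^\xi+1]\ge0$. By the definitions of $Z$ and $v$,

$$
\int e_{2\theta}Z\,dp=\alpha\|q\|_\tau^2,\qquad\int(\theta\cdot v)\,e_{2\theta}Z\,dp=-\mathbb E[\xi e^\xi]\,\|q\|_\tau^2 .
$$

Jensen's inequality and $\log\alpha\ge1-1/\alpha$ now give

$$
\frac1{\|q\|_\tau^2}\int e^{\theta\cdot v}e_{2\theta}Z\,dp\ge\alpha\exp\Big[-\frac{\beta+\alpha-1}\alpha\Big]\ge e^{-\beta/\alpha}\ge e^{-\beta}. \tag{16}
$$

By symmetry, the inequality $2k-1\le3^{k-1}$, and (15),

$$
\beta=\sum_{k\ge1}\frac{2k-1}{(2k)!}\,\mathbb E\xi^{2k}\le\frac{\mathbb E\cosh(\sqrt3\,\xi)-1}3\le\frac{e^{3u/2}-1}3\le\frac u2+u^2 .
$$

The last step holds for $u\le1$ because $(e^{3u/2}-1-3u/2)/(3u^2)$ is increasing and is less than $1$ at $u=1$. Combining (14) and (16), we obtain

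$$
\|\tilde q\|_\tau\|q\|_\tau\ge\langle\tilde q,q\rangle_\tau\ge e^{-u-u^2}\|q\|_\tau^2 .
$$

Dividing by $\|q\|_\tau$ completes the proof. ∎

## B Proof of Theorem 4.2

### B.1 Every Output Point Is near the Input

Fix $z\in\mathbb R^m$, and let $P$ be the posterior of layer $\ell$. For $x\in X_\ell$, (2) gives

$$
\operatorname{dist}(z,X_\ell)^2\le\int|y-z|^2P(x,dy)\le|\Phi_\ell(x)-z|^2+2\tau_\ell\log N .
$$

Minimizing over $x$ yields $\operatorname{dist}(z,X_\ell)^2\le\operatorname{dist}(z,X_{\ell+1})^2+2\tau_\ell\log N$. For $z\in X_L$, summation gives $\operatorname{dist}(z,X_0)^2\le2t\log N$.

### B.2 Every Input Point Is near the Output

Translate the given point of $X_0$ to the origin. Consider one layer of variance $\tau$ and a number $s\ge6\tau$. We claim that (7) holds for

$$
\psi(x)=-\frac{|x|^2}s,\qquad\tilde\psi(x)=-\frac{|x|^2}{s+12\tau}+\frac{2\tau\log N}s .
$$

At a data point, (2) gives $-P\psi(x)\le(|x+v|^2+2\tau\log N-|v|^2)/s$. It therefore suffices to show

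$$
\Big(\frac1s+\frac1{s+12\tau}\Big)|x+v|^2\le\frac2s|x|^2+\Big(\frac1s+\frac1{2\tau}\Big)|v|^2. \tag{17}
$$

By the Cauchy–Schwarz inequality, the right side is at least

$$
\Big(\frac s2+\frac{2s\tau}{s+2\tau}\Big)^{-1}|x+v|^2=\Big(\frac1s+\frac{s-2\tau}{s(s+6\tau)}\Big)|x+v|^2 .
$$

Since $(s+12\tau)(s-2\tau)-s(s+6\tau)=4\tau(s-6\tau)\ge0$, inequality (17) follows.

Now set $s_0:=6t$ and $s_{\ell+1}:=s_\ell+12\tau_\ell$. Then $s_\ell\ge6\tau_\ell$, $s_L=18t$, and $\sum_\ell2\tau_\ell/s_\ell\le1/3$. Apply Lemma 3.2 to each layer, and use (5) between layers. With $r:=\operatorname{dist}(0,X_L)$, (4) gives

$$
\frac1N\le\big\|e^{-|\cdot|^2/s_0}p_0\big\|_{\tau_0}\le N^{1/3}e^{mV/4}\big\|e^{-|\cdot|^2/s_L}p_L\big\|_{\tau_{L-1}}\le N^{1/3}e^{mV/4}e^{-r^2/18t}.
$$

Hence $r^2\le18t\big(\tfrac43\log N+mV/4\big)\le24tH$. Together with B.1, this proves the theorem. ∎

## C Proof of Proposition 4.3

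We may assume $S(p_L)<\infty$. Let $s>S(p_L)$, so that $\int e_\theta\,dp_L\le Ce^{s|\theta|^2/2}$ for all $\theta$. Let $A$ be a closed unit cube and $x_A$ its point nearest to the origin. Then $x_A\cdot x\ge|x_A|^2$ on $A$. Applying (4) and (6) with $\theta=x_A/(s+4t)$ gives

$$
p_0(A)\le C'\exp\Big[-\frac{|x_A|^2}{2(s+4t)}\Big],
$$

where $C'$ does not depend on $A$. Summing over a tiling by cubes shows that $\int e^{|x|^2/2s'}dp_0<\infty$ for every $s'>s+4t$. Since $\theta\cdot x\le|x|^2/2s'+s'|\theta|^2/2$, we get $S(p_0)\le s'$. This proves the inequality.

For sharpness, we work on a line. Let $0<\rho<1$, $y_j:=\rho^{-j}$, and $p_0\propto\sum_{j\ge0}e^{-y_j^2/2}\delta_{y_j}$. Then $S(p_0)\le1$ as above, and the choice $\theta=y_j$ shows that $S(p_0)=1$.

Take one layer with $\tau$ slightly larger than $(1-\rho)/(1+\rho)$. Then $\rho$ is the unique integer power of $\rho$ nearest to $1/(1+\tau)$. The posterior at $y_j$ gives $y_i$ a weight proportional to

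$$
\exp\Big[-\frac{1+\tau}{2\tau}\Big(y_i-\frac{y_j}{1+\tau}\Big)^2\Big].
$$

For $j\ge1$, the largest weight is that of $y_{j-1}$. By homogeneity, every other weight is at most $\exp(-b\max\{y_i,y_j\}^2)$ times this one, where $b>0$ does not depend on $i$ or $j$. Hence $\Phi(y_j)-\rho y_j\to0$, and $S(p_1)=\rho^2$. As $\tau\downarrow(1-\rho)/(1+\rho)$, the ratio $(S(p_0)-S(p_1))/\tau$ tends to $(1+\rho)^2$. Finally let $\rho\uparrow1$. ∎

## D Proof that Rounding Doubles the Speed

### D.1 Proof of Lemma 5.2

Data on a line stay on that line, so we take $m=1$. Put $a:=\sqrt{2\log N}$. For $j=0,1,\dots,J$, place a group of $\lceil N^{1-\rho^{2j}}\rceil$ points at $a\rho^j$. Here $J$ is the largest index for which at most $N$ points are used, so $J\to\infty$ as $N\to\infty$. Place the remaining points at $0$. For fixed $j$, group $j$ has mass $\exp[-\tfrac12a^2(\rho^{2j}+o(1))]$.

Let $x_j^\ell$ be the position of group $j$ after $\ell$ layers. All points stay in $[0,a]$. Their order is preserved, because the derivative of a DAE on the line is nonnegative. We show by induction on $\ell$ that

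$$
x_j^\ell/a\to\sigma_\ell\rho^j\quad(N\to\infty)\qquad\text{for every fixed }j. \tag{18}
$$

This is clear for $\ell=0$. Assume it for $\ell$, fix $j$, and let $\rho^k$ be the rounded factor in (12), so that $k\ge0$. For fixed $i$, group $i$ contributes $\exp[-\tfrac12a^2(g(\rho^i)+o(1))]$ to $Z(x_j^\ell)$, where

$$
g(y):=y^2+\frac{\sigma_\ell^2}{\tau_\ell}(y-\rho^j)^2 .
$$

This quadratic has its vertex at $\rho^j\sigma_\ell^2/(\sigma_\ell^2+\tau_\ell)>0$. Since there is no tie, its unique minimizer among the powers of $\rho$ is $\rho^{j+k}$. Also $g(\rho^{j+k})<g(0)$, because $g$ decreases near $0$. We can therefore fix $I>j+k$ such that

$$
G:=\frac{\sigma_\ell^2}{\tau_\ell}(\rho^j-\rho^I)^2>g(\rho^{j+k}).
$$

The points outside groups $0,\dots,I-1$ lie in $[0,x_I^\ell]$ and have total mass at most one. Their contribution to $Z(x_j^\ell)$ is at most $\exp[-\tfrac12a^2(G+o(1))]$. Thus the posterior probability of group $j+k$ tends to one, and $x_j^{\ell+1}=x_{j+k}^\ell+o(a)$. This is (18) for $\ell+1$.

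Finally, $a\in X_0$ and $X_L\subset[0,x_0^L]$, so $R\ge a(1-\sigma_L+o(1))$. ∎

### D.2 Proof of Theorem 5.1

The upper bound in (i) follows from (2). That in (ii) follows from (11), since $H/\log N\to1$ for a fixed schedule and dimension.

For the lower bounds, put $\kappa_k:=2/(\rho^{k-1}+\rho^k)-1$ for $k\ge1$. The rounded factor in (12) is $\rho^k$, with no tie, exactly when

$$
\kappa_k<\tau_\ell/\sigma_\ell^2<\kappa_{k+1}. \tag{19}
$$

**Decreasing variances.** Take $\tau_\ell:=\kappa\rho^{2\ell}$ with $\kappa_1<\kappa<\kappa_2$. By (19), $\sigma_\ell=\rho^\ell$. Moreover $t=\kappa(1-\rho^{2L})/(1-\rho^2)$. As $\kappa\downarrow\kappa_1=(1-\rho)/(1+\rho)$, the bound of Lemma 5.2 tends to

$$
2(1+\rho)^2\,\frac{1-\rho^L}{1+\rho^L}.
$$

Taking $L=1$ and $\rho\downarrow0$ proves (i), by the scale invariance of $c$. Letting $L\to\infty$ and then $\rho\uparrow1$ proves (ii).

**Equal variances.** Fix an integer $n\ge1$, and let $\rho=e^{-\varepsilon}$ with $\varepsilon\downarrow0$. Then $\kappa_k\sim(k-\frac12)\varepsilon$ for each fixed $k$. Choose $\tau\in(\kappa_1,(1+\varepsilon)\kappa_1)$ outside the countable set $\{\kappa_k\rho^{2i}:k\ge1,\ i\ge0\}$, so that no tie ever occurs. Set $\tau_\ell=\tau$, and let $L$ be the first index with $\tau/\sigma_L^2>\kappa_{n+1}$.

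While (19) holds, each layer multiplies $\tau/\sigma_\ell^2$ by $e^{2k\varepsilon}$. Hence (19) holds for at most $1+(2k\varepsilon)^{-1}\log(\kappa_{k+1}/\kappa_k)$ layers. Since $\tau\sim\varepsilon/2$,

$$
t=L\tau\le\frac14\sum_{k=1}^n\frac1k\log\frac{2k+1}{2k-1}+o(1),\qquad\sigma_L^2\le\frac1{2n+1}+o(1).
$$

Letting $\varepsilon\downarrow0$ and then $n\to\infty$ in Lemma 5.2 shows that the supremum of the efficiency over equal variances is at least $8/\gamma$, where

$$
\gamma:=\sum_{k\ge1}\frac1k\log\frac{2k+1}{2k-1}\le\log3+\sum_{k\ge2}\frac1{k^2-1/4}=\log3+\frac23<\frac{16}9 .
$$

The first inequality is the trapezoid bound for $\int_{k-1/2}^{k+1/2}dy/y$. Thus $8/\gamma>4.5$, which proves (iii). ∎

## E Proof of Theorem 5.3

### E.1 Proof of (i)

Translate $z$ to the origin. Put $\tau:=t/L$ and $f:=W_{\tau/4}*p_0$. A Gaussian integration, followed by Theorem 3.1 and (4), gives

$$
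(2\pi\tau)^{m/2}\int e_{2\theta}f^2\,dy=e^{\tau|\theta|^2/2}\|e_\theta p_0\|_\tau^2\le e^{\frac92t|\theta|^2+2r|\theta|}\le e^{5t|\theta|^2+2r^2/t}.
$$

Multiplying by $e^{-6t|\theta|^2}$ and integrating over $\theta\in\mathbb R^m$, we obtain

$$
\int e^{|y|^2/6t}f^2\,dy\le\Big(\frac3{\pi\tau}\Big)^{m/2}e^{2r^2/t}.
$$

Now apply Jensen's inequality, then the Cauchy–Schwarz inequality with $\int e^{-|y|^2/12t}dy=(12\pi t)^{m/2}$. The result is

$$
\int e^{|y|^2/24t}\,p_0(dy)\le\int e^{|y|^2/24t}f\,dy\le(36L)^{m/4}e^{r^2/t}=e^{b^2/24t}, \tag{20}
$$

where $b:=\sqrt{24r^2+6mt\log(36L)}$. In particular, $\int|y|^2dp_0\le b^2$.

Let $\nu$ be the posterior of $\Psi_s$ at $x$, and let $w:=(\int|y|^2d\nu)^{1/2}$, so that $|\Psi_s(x)|\le w$. It suffices to prove $w\le b+24t|x|/s$, and we may assume $w>b$. Jensen's inequality gives $-\log Z(x)\le\int|x-y|^2dp_0/2s$. Hence the relative entropy satisfies

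$$
\mathrm{KL}(\nu\,\|\,p_0)\le\frac1{2s}\Big(\int|x-y|^2dp_0-\int|x-y|^2d\nu\Big)\le\frac{|x|(w+b)}s .
$$

We use the Gibbs inequality $\int F\,d\nu\le\mathrm{KL}(\nu\,\|\,p_0)+\log\int e^Fdp_0$ with $F(y)=|y|^2/24t$. By (20), it gives

$$
w^2-b^2\le\frac{24t}s\,|x|\,(w+b).
$$

Dividing by $w+b$ proves (13). ∎

### E.2 Proof of (ii)

Let $D$ be the radius of $p_0$. Let $z$ be the center of the smallest ball containing the support of $p_L$. This point lies in the convex hull of the support of $p_0$, so $|x-z|\le2D$ on that support.

Suppose first that $6mt\log(36L)\le D^2/64$. Since $s\ge384t$ and $r\le D/20$, the right side of (13) is at most $D/8+D/4+D/8=D/2$ on the support of $p_0$.

Otherwise, $s>2D^2$. Every posterior covariance has operator norm at most $D^2$, so $\Psi_s$ is Lipschitz with constant $D^2/s<1/2$. In both cases the radius is at least halved. ∎
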